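\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cmpts}{\mathscr{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loss}{\mathsf{C}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Continuity of parametric low-rank approximation in Banach spaces:\\
an asymptotically sharp rank threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
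\maketitle

\begin{abstract}
Adaptive reduced bases and neural network surrogates return low-rank approximants that vary continuously with the parameters. For operators between Hilbert spaces, this requirement costs nothing in the operator norm. We study its worst-case cost in Banach spaces, for continuous families of compact operators and of square-integrable random variables over $[0,1]^p$. A partition of unity shows that rank $(p+1)n$ always suffices to match the best rank-$n$ error up to any tolerance. Our main result is that the factor $p+1$ cannot be lowered. For fixed $p$ and $\theta\in(0,1)$ and for large $n$, the largest possible loss over all Banach spaces has exact order $\sqrt n$ at every rank between $n$ and $(p+1-\theta)n$. With one parameter, the phenomenon occurs in classical spaces: for operators on $L^q(0,1)$, $1\le q\le\infty$, the loss has exact order $n^{|1/q-1/2|}$ at every rank between $n$ and $(2-\theta)n$. For operators, the lower bounds persist under a uniform gap of any prescribed ratio between the $n$th and $(n+1)$th approximation numbers, with constants depending on that ratio. The results give guarantees for neural network surrogates, and barriers that hold for networks of every size.
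\end{abstract}

\section{Introduction}

Low-rank approximation replaces a complicated object with one that lives in a subspace of small dimension. Two instances are basic in numerical analysis and statistics. In the first, the object is a compact operator $A:\cX\to\cY$, and the smallest error available at rank $n$ is the approximation number
\begin{equation}\label{eq:sigma}
\sigma_{n+1}(A):=\inf\{\|A-L\|\;:\;\rank(L)\le n\}.
\end{equation}
In the second, the object is a $\cY$-valued random variable, to be approximated in mean square by one with values in an $n$-dimensional subspace. In Hilbert spaces, the two problems are solved by the Singular Value Decomposition (SVD) and the Proper Orthogonal Decomposition (POD).

The relevant norm, however, need not come from an inner product. Densities and solutions of conservation laws are measured in $L^1$, pointwise guarantees call for $L^\infty$, and many nonlinear equations are posed in $L^q$. Both problems still make sense in these spaces, although no decomposition solves them.

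\subsection{Parameter dependent problems}

Suppose that the object depends continuously on $\xi\in\Xi=[0,1]^p$. Instead of solving one problem for each $\xi$, adaptive methods build a single map $\xi\mapsto L_\xi$ with values of low rank. Examples are dynamical low-rank approximation \cite{KL07}, subspace interpolation \cite{AF08} and neural network bases \cite{FMZH}. These maps are continuous by design, so one needs to know what continuity costs.

Franco \cite{Franco} developed a framework for this question in Hilbert spaces. He showed that optimal approximants can always be chosen measurably, and continuously under the gap condition $\sigma_n(A_\xi)>\sigma_{n+1}(A_\xi)$. Under that condition, neural networks reach the rank-$n$ optimum uniformly in $\xi$. His concluding section asks for an extension to Banach spaces, and suggests that such results should guide the choice of the truncation index. We address the two points together: \emph{in a Banach space, which rank does a continuous method need in order to compete with rank $n$, and what does it lose with less?}

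For $m\ge n$, define the \emph{loss}
\begin{equation}\label{eq:loss}
\loss(p,n,m;\cX,\cY):=\sup_{A}\;\inf_{L}\;\max_{\xi\in\Xi}\|A_\xi-L_\xi\|.
\end{equation}
Here $A$ runs over the continuous families of compact operators with $\sigma_{n+1}(A_\xi)\le1$ for all $\xi$, and $L$ over the continuous families of rank at most $m$. Gluing local approximants gives $\loss\le1$ for $m\ge(p+1)n$. This looks wasteful, since $m=n$ is enough in Hilbert spaces. We prove that in general it is not. For fixed $p\ge 1$ and $\theta\in(0,1)$, and for $n$ large,
\begin{align}
\sup_{\cX,\cY}\loss(p,n,m;\cX,\cY)&\asymp\sqrt n &&\text{if } n\le m\le(p+1-\theta)n,\label{eq:intro1}\\
\loss(1,n,m;L^q(0,1),L^q(0,1))&\asymp n^{|1/q-1/2|} &&\text{if } n\le m\le(2-\theta)n,\quad 1\le q\le\infty,\label{eq:intro2}
\end{align}
with constants depending only on $p$ and $\theta$. In the worst case, then, extra rank does not improve the order of the error until the rank has been multiplied by almost $p+1$. At $(p+1)n$ the loss disappears.

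The examples behind the lower bounds can be chosen with $\sigma_n(A_\xi)\ge\rho\,\sigma_{n+1}(A_\xi)$ for all $\xi$, where $\rho>1$ is prescribed and enters only the constants. So the gap condition does not secure even constant-factor optimality, uniformly in $n$, on any $L^q(0,1)$ with $q\ne2$. Formula \eqref{eq:intro1} also holds for random variables, and so does \eqref{eq:intro2} when $q<2$.

Several lines of earlier work are close to ours. Uniform error bounds for parameter dependent matrices were obtained in \cite{KLam}, and the benefit of predicting oversized subspaces was studied in \cite{Fanaskov}, both in Euclidean norms. Abstract approximation theory relates continuous near-best approximation to connectedness properties of the approximating set \cite{KKV,ART}. We know of no earlier determination of \eqref{eq:loss} in that literature. The factors $\sqrt n$ and $n^{|1/q-1/2|}$ also appear in the analysis of the greedy reduced basis algorithm \cite{DPW,Woj}. There they describe one algorithm, whereas our lower bounds apply to every continuous method.

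The lower bounds combine topology with random matrices. A topological argument finds a parameter at which a continuous approximant is undecided between $p+1$ independent good subspaces. A probabilistic argument shows that its range must then nearly contain all of them. The second part uses the method of Gluskin's random spaces \cite{Gluskin} and Szarek's spaces with few operators \cite{Sz86}. It is akin to counting arguments for matrix rigidity \cite{Valiant}, whose connection with widths is developed in \cite{Malykhin}. The overall strategy resembles overlap gap arguments against stable algorithms \cite{Gamarnik}.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects notation and classical tools. Section~\ref{sec:results} contains the upper bounds (Theorem~\ref{thm:upper}), the lower bounds for operators (Theorems~\ref{thm:one} and~\ref{thm:many}, our main contribution), and the case of random variables. Section~\ref{sec:nn} applies these results to neural networks, and Section~\ref{sec:concl} lists what remains open. The auxiliary lemmas are proved in the Appendix.

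\section{Preliminaries and notation}\label{sec:prelim}

All spaces are real, and $\Xi=[0,1]^p$ with $p\ge1$.

\paragraph{Notation for operators and matrices}
We write $\cmpts(\cX,\cY)$ for the compact operators between two Banach spaces, with the operator norm. The space $\ell_q^k$ is $\R^k$ with the norm $|\cdot|_q$ and the standard basis $e_j$. For a matrix $S$, we denote by $s_1(S)\ge s_2(S)\ge\dots$ the Euclidean singular values, by $\|S\|_2$ the spectral norm, by $\hs{S}$ the Hilbert--Schmidt norm, and by $|S|_1$ the sum of the absolute values of the entries. An operator of rank less than $n$ vanishes on a nonzero vector of any $n$-dimensional subspace. Therefore
\begin{equation}\label{eq:bernstein}
\|Ax\|\ge\rho\|x\|\ \text{ on some $n$-dimensional subspace}\quad\Longrightarrow\quad\sigma_n(A)\ge\rho .
\end{equation}

\paragraph{Notation for Banach-valued random variables}
Let $L^2_\cY$ be the Bochner space over a given probability space, with norm $\|X\|=(\mathbb{E}\|X\|_\cY^2)^{1/2}$. The \emph{rank} of $X$ is the least dimension of a subspace that contains $X$ almost surely, and $\sigma_{n+1}(X)$ is defined by \eqref{eq:sigma}.

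Whether $A$ is an operator or a random variable, it can be composed with a bounded operator $R$ defined on $\cY$, and $\|RA\|\le\|R\|\|A\|$. In both cases, for finitely many $t_k\ge0$,
\begin{equation}\label{eq:domination}
\|Ry\|^2\le\sum_kt_k\|R_ky\|^2\quad\forall y\in\cY\qquad\Longrightarrow\qquad\|RA\|^2\le\sum_kt_k\|R_kA\|^2 .
\end{equation}

\subsection{Projections onto finite-dimensional subspaces}

Set $\gamma_n(\cY):=n^{|1/q-1/2|}$ if $\cY$ is an $L^q$ space, $1\le q\le\infty$, and $\gamma_n(\cY):=\sqrt n$ otherwise. The next lemma is the factorized form of the theorems of Kadec--Snobar \cite[Chapter 1]{PisierF} and Lewis \cite{Lewis}.

\begin{lemma}\label{lem:proj}
Let $E\subseteq\cY$ be a subspace of dimension at most $n$. There are operators $J:\cY\to\ell_2^n$ and $B:\ell_2^n\to\cY$ such that $\|B\|\le1$, $\|J\|\le\gamma_n(\cY)$ and $BJy=y$ for all $y\in E$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

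\subsection{Random matrices, nets and coverings}

We call a matrix with $n$ rows \emph{Gaussian} if its entries are independent with law $N(0,1/n)$.

\begin{lemma}\label{lem:gauss}
For every integer $d\ge2$ there is $\kappa=\kappa(d)>0$ such that, with probability tending to one as $n\to\infty$, an $n\times dn$ Gaussian matrix $G$ satisfies
\begin{itemize}
\item[i)] $\|G\|_2\le2\sqrt d$ and $s_n(G)\ge1/3$;
\item[ii)] $|x|_q\ge\kappa\,(dn)^{1/q-1/2}|x|_2$ for all $x\in\ker G$ and all $q\in[1,2]$.
\end{itemize}
\end{lemma}
\begin{proof}
The singular values lie between $\sqrt d-1-o(1)$ and $\sqrt d+1+o(1)$ with probability tending to one \cite[Theorem II.13]{DS}, which gives (i). For $q=1$, (ii) is Kashin's theorem on random subspaces of proportional dimension, see \cite{Kashin} and \cite[Chapter 6]{PisierV}. The other cases follow from $|x|_1\le(dn)^{1-1/q}|x|_q$.
\end{proof}

The second fact is that a shifted Gaussian matrix has few small singular values, outside an event whose probability is exponentially small in $n^2$. Estimates of this kind go back to Szarek \cite{Sz90}.

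\begin{lemma}\label{lem:small}
Let $\alpha\in(0,1)$ and $b,\nu\ge1$. There is $\eta=\eta(\alpha,b,\nu)>0$ such that the following holds for all $n$, with $r:=\lceil\alpha n\rceil$. Let $\Gamma_0,\Gamma_1$ be independent $n\times n$ Gaussian matrices, and let $Z$ be a deterministic matrix of the appropriate size.
\begin{itemize}
\item[i)] If $W=Z+\Gamma_0$, then $\mathbb{P}\big(\|W\|_2\le b,\ s_{n-r+1}(W)<\eta\big)\le e^{-\nu n^2}$.
\item[ii)] If $W=Z+\diag(\Gamma_0,\Gamma_1)$, then $\mathbb{P}\big(\|W\|_2\le b,\ s_{2n-2r+2}(W)<\eta\big)\le2e^{-\nu n^2}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{lemma}\label{lem:net}
Every set $\mathcal S\subseteq\{x\in\R^k:|x|_1\le t\}$, $t>0$, has a subset $\mathcal S'$ with at most $8^k$ elements such that each point of $\mathcal S$ is within Euclidean distance $2t/\sqrt k$ of $\mathcal S'$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

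Lastly, we need the open version of the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}. Let $\Delta:=\{(\xi_0,\dots,\xi_p):\xi_i\ge0,\ \sum_i\xi_i=1\}$.

\begin{lemma}\label{lem:kkm}
Let $O_0,\dots,O_p$ be open in $\Delta$. If every $\xi\in\Delta$ belongs to some $O_i$ with $\xi_i>0$, then $O_0\cap\dots\cap O_p\neq\emptyset$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Parameter dependent low-rank approximation in Banach spaces}\label{sec:results}

An example shows where the difficulty lies. Let $P$ be a projection of rank $n$ on $\R^{2n}$, and let
\begin{equation}\label{eq:family}
A_s:=e^sP-e^{-s}(\Id-P),\qquad s\in\R.
\end{equation}
We have
\begin{equation}\label{eq:twoforms}
A_s=2\cosh(s)\,P-e^{-s}\Id=-2\cosh(s)\,(\Id-P)+e^s\Id,
\end{equation}
so $\sigma_{n+1}(A_s)\le1$ for every norm on $\R^{2n}$. The approximant is a multiple of $P$ for $s\ge0$ and of $\Id-P$ for $s\le0$. A continuous method has to travel from one to the other.

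In the Euclidean norm this is harmless. Replacing each singular value $s_j$ with $(s_j-s_{n+1})_+$ gives a best rank-$n$ approximant in the operator norm, and this operation is continuous on compact operators between Hilbert spaces. On $\ell_q^{2n}$ with $q\ne 2$, by contrast, the operators of small norm form a much smaller set. We shall see that, for a random $P$, they are too few to connect the two approximants, unless the rank nearly doubles on the way.

\subsection{General result}

We begin with the upper bounds, which treat operators and random variables at once. We say that $L$ has \emph{continuous factors of size $k$} if $L_\xi=V_\xi U_\xi$, where $U_\xi$ is an $\R^k$-valued operator or random variable, $V_\xi:\R^k\to\cY$ is linear, and both are continuous in $\xi$. Part (i) below is the standard gluing argument.

\begin{theorem}\label{thm:upper}
Let $\cX,\cY$ be Banach spaces, and let $\xi\mapsto A_\xi$ be continuous from $\Xi$ to $\cmpts(\cX,\cY)$ or to $L^2_\cY$. Fix $n\ge1$ and $\varepsilon>0$.
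\begin{itemize}
\item[i)] There is a family $L$ with continuous factors of size $(p+1)n$ such that
$$\|A_\xi-L_\xi\|\le\sigma_{n+1}(A_\xi)+\varepsilon\qquad\forall\xi\in\Xi.$$
\item[ii)] For every $m\ge n$ there is a continuous family $L$ of rank at most $m$ such that
$$\|A_\xi-L_\xi\|\le3K\gamma_n(\cY)\,\sigma_{n+1}(A_\xi)+\varepsilon\qquad\forall\xi\in\Xi,\qquad K^2:=\min\Big\{p+1,\ \frac{m+1}{m+1-n}\Big\}.$$
It can be chosen with continuous factors of size $m+p$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\gamma:=\gamma_n(\cY)$ and $\delta(\xi):=\sigma_{n+1}(A_\xi)+\varepsilon$. Since $\sigma_{n+1}$ is a distance function, $\delta$ is continuous.

Every open cover of $\Xi$ has a subordinate finite partition of unity made of piecewise linear functions, which split into $p+1$ classes such that distinct functions in a class have zero product. Indeed, take the hat functions of the barycentric subdivision of a fine triangulation, and group the barycenters by the dimension of their simplex. All partitions in this proof are of this type.

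\step{1}{Statement (i) holds.}
For fixed $L$, the inequality $\|A_\xi-L\|<\delta(\xi)$ is open in $\xi$. So there are a partition $\{\varphi_k\}$ and elements $L_k$ of rank at most $n$ such that $\|A_\xi-L_k\|<\delta(\xi)$ whenever $\varphi_k(\xi)>0$. By convexity, $L_\xi:=\sum_k\varphi_k(\xi)L_k$ satisfies the required bound. Factor $L_k=V_kU_k$ through $\R^n$. The sum over one class equals $(\sum\sqrt{\varphi_k}\,V_k)(\sum\sqrt{\varphi_k}\,U_k)$, so $L$ has continuous factors of size $(p+1)n$.

\step{2}{There are a Euclidean space $H$ and continuous families $J_\xi:\cY\to H$ and $B_\xi:H\to\cY$ with $\|B_\xi\|\le1$, $\|J_\xi\|\le\gamma$ and $\|A_\xi-B_\xi J_\xi A_\xi\|\le(1+\gamma)\delta(\xi)$.}
Let $E_k$ be a subspace of dimension at most $n$ in which $L_k$ takes its values, and let $J_k,B_k$ be given by Lemma~\ref{lem:proj}. With $H:=\bigoplus_k\ell_2^n$, set
$$J_\xi y:=\big(\sqrt{\varphi_k(\xi)}\,J_ky\big)_k,\qquad B_\xi\big((h_k)_k\big):=\sum_k\sqrt{\varphi_k(\xi)}\,B_kh_k .$$
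Then $\|J_\xi\|\le\gamma$, and $\|B_\xi\|\le1$ by the Cauchy--Schwarz inequality. The last bound follows from
$$A_\xi-B_\xi J_\xi A_\xi=\sum_k\varphi_k(\xi)(\Id-B_kJ_k)(A_\xi-L_k).$$

\step{3}{There is a continuous semialgebraic family of symmetric operators $F_\xi$ on $H$, of rank at most $m$, with $\|(\Id-F_\xi)J_\xi A_\xi\|\le K\gamma\delta(\xi)$.}
We average projections and then round, as in semidefinite relaxations of width problems \cite{VVYZ}. Given $\xi$, pick $k$ with $\varphi_k(\xi)>0$, and let $\Pi$ be the orthogonal projection onto $J_\xi E_k$. Then
$$\|(\Id-\Pi)J_\xi A_\xi\|=\|(\Id-\Pi)J_\xi(A_\xi-L_k)\|<\gamma\delta(\xi).$$
For fixed $\Pi$, the inequality between the outer terms is open in $\xi$. We obtain a second partition $\{\psi_l\}$ and orthogonal projections $\Pi_l$ of rank at most $n$ such that $\|(\Id-\Pi_l)J_\xi A_\xi\|<\gamma\delta(\xi)$ whenever $\psi_l(\xi)>0$.

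Let $C_\xi:=\sum_l\psi_l(\xi)\Pi_l$. Its spectrum lies in $[0,1]$ and its trace is at most $n$, so at most $m$ eigenvalues exceed $n/(m+1)$. Moreover, some $\psi_l(\xi)$ is at least $1/(p+1)$. Testing on $\ker\Pi_l$ shows that at most $n$ eigenvalues exceed $p/(p+1)$. Hence at most $m$ eigenvalues exceed $1-K^{-2}$. Define
$$f(\lambda):=\big(1-K^2(1-\lambda)\big)_+,\qquad F_\xi:=f(C_\xi).$$
This family is continuous and semialgebraic, and has rank at most $m$. Since $(1-f(\lambda))^2\le K^2(1-\lambda)$ on $[0,1]$,
$$|(\Id-F_\xi)h|_2^2\le K^2\sum_l\psi_l(\xi)\,|(\Id-\Pi_l)h|_2^2\qquad\forall h\in H,$$
and the claim follows from \eqref{eq:domination}.

\step{4}{Statement (ii) holds.}
The family $B_\xi F_\xi J_\xi A_\xi$ is continuous and has rank at most $m$. Its error is at most $(1+\gamma+K\gamma)\delta(\xi)\le3K\gamma\delta(\xi)$. It remains to factor it, up to a small perturbation.

The unit vectors in the ranges of the $F_\xi$ form a semialgebraic set of dimension at most $p+m-1$; see \cite{BCR} for the rules of dimension counting. For each such $h$, the linear maps $\Omega:H\to\R^{m+p}$ with $\Omega h=0$ have codimension $m+p$. So some $\Omega$ is injective on the range of every $F_\xi$. For $\zeta>0$ put
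$$T_\xi:=F_\xi^2\Omega^\top(\Omega F_\xi^2\Omega^\top+\zeta\Id)^{-1},\qquad N_\xi:=F_\xi\Omega^\top\Omega F_\xi .$$
Then $F_\xi-T_\xi\Omega F_\xi=\zeta F_\xi(N_\xi+\zeta\Id)^{-1}$. The Hilbert--Schmidt norm of this operator is continuous in $\xi$. It decreases to zero as $\zeta\downarrow0$, because $\ker N_\xi=\ker F_\xi$. By Dini's theorem the convergence is uniform. For small $\zeta$, the family
$$L_\xi:=(B_\xi T_\xi)(\Omega F_\xi J_\xi A_\xi)$$
therefore has error at most $3K\gamma\delta(\xi)+\varepsilon$. It has rank at most $m$ and continuous factors of size $m+p$. As $\varepsilon$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Linear operators: one parameter}

We return to the family \eqref{eq:family}.

\begin{theorem}\label{thm:one}
Let $\theta\in(0,1)$ and $\rho>1$. There are $c>0$ and $n_0$, depending only on $\theta$ and $\rho$, such that for all $n\ge n_0$ and $q\in[1,\infty]$ there is a real-analytic family $A_\xi:\ell_q^{2n}\to\ell_q^{2n}$, $\xi\in[0,1]$, with the following properties.
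\begin{itemize}
\item[i)] $\sigma_{n+1}(A_\xi)\le1$ and $\sigma_n(A_\xi)\ge\rho$ for all $\xi$.
\item[ii)] For every continuous family $L$ of rank at most $(2-\theta)n$, there is $\xi$ such that
$$|A_\xi-L_\xi|_1\ge4c\,n^{3/2}\qquad\text{and}\qquad\|A_\xi-L_\xi\|\ge c\,n^{|1/q-1/2|}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Transposition preserves ranks and $|\cdot|_1$, and it exchanges the operator norms for conjugate exponents. We may thus assume $q\le2$. By H\"older's inequality, every $2n\times2n$ matrix $S$ then satisfies
\begin{equation}\label{eq:columns}
\|S\|\ge\frac1{2n}\sum_j|Se_j|_q\ge(2n)^{1/q-2}|S|_1\ge\tfrac14\,n^{1/q-2}|S|_1 .
\end{equation}
So the second inequality in (ii) follows from the first.

Let $\beta:=2\sqrt2$, $\kappa:=\kappa(2)$, $\tau:=3\beta(\rho+1)/\kappa$ and $b:=(1+\tau)\beta$. Take independent $n\times2n$ Gaussian matrices $G_*,G_0',G_1'$, and set
$$G_i:=G_i'+\tau G_*,\qquad\mathcal G:=\diag(G_0,G_1).$$
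The common term $\tau G_*$ serves only to create the gap. Each $G_i/\sqrt{1+\tau^2}$ is Gaussian. By Lemma~\ref{lem:gauss}, the following event $\mathcal E$ has probability tending to one: the matrices $G_*,G'_0,G'_1$ have spectral norm at most $\beta$, and each $G_i$ satisfies $s_n(G_i)\ge\tau/3$ and Lemma~\ref{lem:gauss}(ii). On $\mathcal E$ we have $\|\mathcal G\|_2\le b$.

Almost surely, $\R^{2n}=\ker G_0\oplus\ker G_1$. Let $P$ be the projection onto $\ker G_1$ along $\ker G_0$, so that $G_0P=G_0$ and $G_1P=0$. Our family is \eqref{eq:family} on $[-T,T]$, where $T:=\log(4n^{3/2})$, reparametrized affinely over $[0,1]$.

\step{1}{On $\mathcal E$, statement (i) holds.}
By \eqref{eq:twoforms}, $\sigma_{n+1}(A_s)\le1$. For $x$ in the $n$-dimensional space $(\ker G_0)^\perp$,
$$\tfrac\tau3|x|_2\le|G_0x|_2=|(G_0-G_1)Px|_2=|(G_0'-G_1')Px|_2\le2\beta|Px|_2 .$$
Since $Px\in\ker G_1$ and $|x|_q\le(2n)^{1/q-1/2}|x|_2$, we get $|Px|_q\ge\frac{\kappa\tau}{6\beta}|x|_q=\frac{\rho+1}2|x|_q$. For $s\ge0$, \eqref{eq:twoforms} now gives $|A_sx|_q\ge\rho|x|_q$, and \eqref{eq:bernstein} applies. For $s\le0$, exchange $G_0$ with $G_1$ and $P$ with $\Id-P$.

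\medskip
Let $c_0\in(0,1]$, to be fixed in Step 4. For $|s|\le T$ and $|S|_1\le c_0n^{3/2}$, define
$$\Lambda(s,S):=\begin{bmatrix}\Lambda_0\\\Lambda_1\end{bmatrix},\qquad\Lambda_0:=e^s\Id-S,\qquad\Lambda_1:=e^{-s}\Id+S .$$
From $G_0A_s=e^sG_0$ and $G_1A_s=-e^{-s}G_1$ we obtain
\begin{equation}\label{eq:GLambda}
\mathcal G\Lambda(s,S)=\begin{bmatrix}G_0\\-G_1\end{bmatrix}(A_s-S).
\end{equation}
Since $\Lambda_0+\Lambda_1=2\cosh(s)\Id$, we have $|\Lambda x|_2\ge\sqrt2\,|x|_2$. The generalized eigenvalues $1\ge\mu_1\ge\dots\ge\mu_{2n}\ge0$ of
$$\Lambda_0^\top\Lambda_0v=\mu\,\Lambda^\top\Lambda v$$
are therefore continuous functions of $(s,S)$. We call $\Lambda(s,S)$ \emph{balanced} if $\mu_n=1/2$. The set $\mathcal B$ of balanced matrices is deterministic.

\step{2}{If $s\mapsto S_s$ is continuous on $[-T,T]$ and $|S_s|_1\le c_0n^{3/2}$, then $\Lambda(s,S_s)$ is balanced for some $s$.}
We have $\|S_s\|_2\le n^{3/2}$. At $s=T$, every $x\ne0$ satisfies
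$$|\Lambda_0x|_2\ge3n^{3/2}|x|_2>(1+n^{3/2})|x|_2\ge|\Lambda_1x|_2,$$
so $\mu_n>1/2$. In the same way, $\mu_n<1/2$ at $s=-T$. The intermediate value theorem gives the claim.

\step{3}{Let $r:=\lceil\theta n/4\rceil$ and $\eta:=\eta(\theta/4,2b,10)$, as in Lemma~\ref{lem:small}. With probability tending to one, $\mathcal E$ holds and for every $\Lambda\in\mathcal B$ there are square matrices $R,W$ with}
\begin{equation}\label{eq:near}
\hs{\mathcal G\Lambda R-W}\le4bc_0\sqrt n,\qquad s_{2n-2r+2}(W)\ge\eta .
\end{equation}

Split $[-T,T]$ into $\lceil2Te^T/c_0\rceil$ intervals on which $e^s$ and $e^{-s}$ vary by at most $c_0$. For each interval, apply Lemma~\ref{lem:net}, with $k=4n^2$, to the matrices $S$ that are balanced for some $s$ in the interval. This gives a deterministic set $\mathcal B'\subseteq\mathcal B$ such that each $\Lambda\in\mathcal B$ has some $\Lambda'\in\mathcal B'$ with
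$$\hs{\Lambda-\Lambda'}\le\sqrt2\,\big(c_0\sqrt{2n}+c_0\sqrt n\big)\le4c_0\sqrt n .$$
For large $n$, it has at most $8^{4n^2}\lceil2Te^T/c_0\rceil\le e^{9n^2}$ elements.

Fix $\Lambda'\in\mathcal B'$, and choose generalized eigenvectors $v_j$ such that the $\Lambda'v_j$ are orthonormal. The vectors $\Lambda_0'v_j$ are then mutually orthogonal, with squared lengths $\mu_j$. So are the vectors $\Lambda_1'v_j$, with squared lengths $1-\mu_j$. Let $R$ have columns $v_j/\sqrt{\mu_j}$ for $j\le n$ and $v_j/\sqrt{1-\mu_j}$ for $j>n$. Because $\Lambda'$ is balanced, $\|\Lambda'R\|_2\le\sqrt2$, and hence $\|R\|_2\le1$. Put $W:=\mathcal G\Lambda'R$. On $\mathcal E$ we have $\|W\|_2\le2b$.

By orthogonality, the $4n$ random vectors $G_i'\Lambda_i'Re_j$ are independent. Those with $i=0$, $j\le n$ and those with $i=1$, $j>n$ have law $N(0,\Id/n)$. Conditionally on $G_*$ and on the remaining vectors, $W$ thus has the form required in Lemma~\ref{lem:small}(ii). A union bound over $\mathcal B'$ shows that, on $\mathcal E$ and outside an event of probability at most $2e^{-n^2}$, all these matrices satisfy $s_{2n-2r+2}(W)\ge\eta$. Finally, $\hs{\mathcal G(\Lambda-\Lambda')R}\le4bc_0\sqrt n$.

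\step{4}{Statement (ii) holds.}
Since $\eta$ does not depend on $c_0$, we may choose $c_0$ with $4bc_0\le\eta\sqrt{\theta/2}$. For $n$ large, fix a realization as in Step 3. Suppose that $L$ is continuous, has rank at most $(2-\theta)n$, and satisfies $|A_s-L_s|_1\le c_0n^{3/2}$ for all $s$. By Step 2 and \eqref{eq:GLambda}, some $\Lambda\in\mathcal B$ has $\rank(\mathcal G\Lambda)\le(2-\theta)n$. Take $R,W$ as in \eqref{eq:near}. As $2r-2<\theta n/2$, the Eckart--Young theorem yields
$$\hs{\mathcal G\Lambda R-W}^2\ge(\theta n-2r+2)\,\eta^2>\theta n\eta^2/2\ge(4bc_0)^2n,$$
which contradicts \eqref{eq:near}. So (ii) holds with $c:=c_0/4$.
\end{proof}

\subsection{Linear operators: several parameters}

With $p$ parameters, we want $p+1$ competing subspaces. We arrange the data in groups, one for each nonempty $I\subseteq\{0,\dots,p\}$. The group $I$ is well approximated by the $i$th subspace for every $i\in I$, and the norm is designed so that there is essentially no other way to approximate it.

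\begin{theorem}\label{thm:many}
Let $p\ge1$, $\theta\in(0,1)$ and $\rho>1$. There are $c>0$ and $n_0$, depending only on $p,\theta,\rho$, with the following property. For all $n\ge n_0$ and $q\in[1,2)$ there are an integer $D$, a space $\cY$ of dimension $(p+1)n$ which is a quotient of a subspace of $\ell_q$, and a Lipschitz family $A_\xi:\ell_q^D\to\cY$, $\xi\in\Xi$, such that:
\begin{itemize}
\item[i)] $\sigma_{n+1}(A_\xi)\le1$ and $\sigma_n(A_\xi)\ge\rho$ for all $\xi$;
\item[ii)] for every continuous family $L$ of rank at most $(p+1-\theta)n$, there is $\xi$ such that
$$\|A_\xi-L_\xi\|\ge\frac1D\sum_{j=1}^D\|(A_\xi-L_\xi)e_j\|_\cY\ge c\,n^{1/q-1/2}.$$
\end{itemize}
\end{theorem}

\begin{proof}
We replace $\Xi$ with the simplex $\Delta$, to which it is bi-Lipschitz equivalent.

\smallskip\noindent\emph{The random matrices.} The letter $I$ ranges over the nonempty subsets of $\{0,\dots,p\}$. Let
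$$M:=(p+1)(p+2)n,\qquad D:=(2^{p+1}-1)M,\qquad d:=D/n.$$
Split the coordinates of $\R^D$ into blocks of size $M$ indexed by $I$, with inclusions $E_I:\R^M\to\R^D$. Let $\iota_0,\dots,\iota_p:\R^n\to\R^{(p+1)n}$ be the inclusions of the $p+1$ coordinate blocks. Put $\beta:=2\sqrt d$, $\kappa:=\kappa(d)$, $\tau:=12\beta p\rho/\kappa$ and $b:=(1+\tau)\beta$. Take independent $n\times D$ Gaussian matrices $G_*,G_0',\dots,G_p'$, and set
$$G_i:=G_i'+\tau G_*,\qquad\mathcal G:=\diag(G_0,\dots,G_p).$$
Let $\mathcal E$ be the event that $G_*$ and all $G_i'$ have spectral norm at most $\beta$, that each $G_i$ satisfies Lemma~\ref{lem:gauss}(ii), and that $s_n(G_iE_I)\ge\tau/3$ for all $i$ and $I$. Its probability tends to one, and $\|\mathcal G\|_2\le b$ on $\mathcal E$.

\smallskip\noindent\emph{The space.} Consider the deterministic subspace
$$\cZ:=\Big\{\lambda=(\lambda_0,\dots,\lambda_p)\in(\R^D)^{p+1}\;:\;\sum_i\lambda_i=0,\quad E_I^\top\lambda_i=0\text{ whenever }i\notin I\Big\}.$$
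Let $\cY$ be $\R^{(p+1)n}$ with the norm
$$\|y\|_\cY:=\tfrac12\min\{|\lambda|_q\;:\;\lambda\in\cZ,\ \mathcal G\lambda=y\}.$$
This is a norm almost surely, because $\mathcal G$ maps $\cZ$ onto $\R^{(p+1)n}$. Indeed, given $u\in\R^n$ and $l\ne i$, there is $x$ in the block $\{0,\dots,p\}$ with $G_ix=u$ and $G_lx=0$. Taking $\lambda_i=x$, $\lambda_l=-x$ and the other components zero gives $\mathcal G\lambda=\iota_iu$.

\smallskip\noindent\emph{The family.} With the convention $\max\emptyset=0$, let
$$\hat w_I(\xi):=\Big(\min_{i\in I}\xi_i-\max_{l\notin I}\xi_l\Big)_+,\qquad w_I:=\hat w_I\big/\max_{I'}\hat w_{I'} .$$
The denominator is positive, as one sees by taking for $I'$ the set of indices that maximize $\xi_i$. So the $w_I$ are Lipschitz functions with values in $[0,1]$, and at each point one of them equals $1$. If $w_I(\xi)>0$, then $\xi_i>0$ for all $i\in I$, and $I$ contains every maximizing index. With $a(I):=\min I$, define
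$$A_\xi:=\sum_Iw_I(\xi)\,\iota_{a(I)}G_{a(I)}E_IE_I^\top .$$

\step{1}{On $\mathcal E$, statement (i) holds.}
Fix $\xi$ and an index $i$ maximizing $\xi_i$. The operator $L:=\iota_iG_i\sum_Iw_I(\xi)E_IE_I^\top$ has rank at most $n$. Given $x\in\R^D$, form $\lambda$ by adding $w_I(\xi)E_IE_I^\top x$ to the component $a(I)$ and subtracting it from the component $i$, for every $I$. All sets with $w_I(\xi)>0$ contain $i$, so $\lambda\in\cZ$. Moreover, $\mathcal G\lambda=(A_\xi-L)x$ and $|\lambda|_q\le2|x|_q$. Hence $\sigma_{n+1}(A_\xi)\le1$.

Next, choose $I$ with $w_I(\xi)=1$, and put $a:=a(I)$. Let $x$ belong to the $n$-dimensional space $E_I\big((\ker G_aE_I)^\perp\big)$, so that $A_\xi x=\iota_aG_ax$. If $\lambda\in\cZ$ and $\mathcal G\lambda=A_\xi x$, then $G_l\lambda_l=0$ for $l\ne a$, and
$$G_ax=G_a\lambda_a=\sum_{l\ne a}(G_l-G_a)\lambda_l=\sum_{l\ne a}(G_l'-G_a')\lambda_l .$$
Applying Lemma~\ref{lem:gauss}(ii) to each $\lambda_l$, we find
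$$\tfrac\tau3D^{1/2-1/q}|x|_q\le\tfrac\tau3|x|_2\le|G_ax|_2\le2\beta\sum_{l\ne a}|\lambda_l|_2\le\tfrac{2\beta p}\kappa D^{1/2-1/q}|\lambda|_q .$$
Thus $\|A_\xi x\|_\cY\ge\rho|x|_q$, and \eqref{eq:bernstein} applies.

\medskip
The constant $c>0$ will be fixed in Step 4. Let $\mathcal S$ be the set of $(p+1)D\times M$ matrices $S$ with columns in $\cZ$ and
\begin{equation}\label{eq:Sbound}
|S|_1\le2cD\sqrt{(p+1)D}.
\end{equation}
We write $S_0,\dots,S_p$ for the $D\times M$ blocks of $S$. Let $\mathcal B_I$ be the deterministic set of matrices $\Lambda$ with blocks
$$\Lambda_{a(I)}=E_I-S_{a(I)},\qquad\Lambda_l=-S_l\quad(l\ne a(I)),\qquad S\in\mathcal S.$$

\step{2}{Every $\Lambda\in\mathcal B_I$ has an index $i\in I$ with $s_{(p+2)n}(\Lambda_i)\ge1/(p+1)$.}
The definition of $\cZ$ gives $\sum_{i\in I}E_I^\top\Lambda_i=\Id$. If the claim failed, then for each $i\in I$ we would have $|\Lambda_ix|_2<|x|_2/(p+1)$ for all nonzero $x$ in a subspace of codimension less than $(p+2)n$. Since $M=(p+1)(p+2)n$, these subspaces share a nonzero vector. This contradicts the identity above.

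\step{3}{Let $\alpha:=\theta/(2p+2)$ and $r:=\lceil\alpha n\rceil$. There is $\eta>0$, independent of $n$ and $c$, such that the following holds with probability tending to one. The event $\mathcal E$ occurs, and for all $I$ and $\Lambda\in\mathcal B_I$ there are $i\in I$, an $M\times n$ matrix $R$ and an $n\times n$ matrix $\Gamma$ with}
\begin{equation}\label{eq:near2}
\hs{\mathcal G\Lambda R-\iota_i\Gamma}\le4(p+1)bdc\sqrt n,\qquad s_{n-r+1}(\Gamma)\ge\eta .
\end{equation}

Apply Lemma~\ref{lem:net} to $\mathcal S$, with $k=(p+1)DM$. We obtain sets $\mathcal B_I'\subseteq\mathcal B_I$ such that each $\Lambda\in\mathcal B_I$ has some $\Lambda'\in\mathcal B_I'$ with
$$\hs{\Lambda-\Lambda'}\le4cD/\sqrt M\le4dc\sqrt n .$$
The number of pairs $(I,\Lambda')$ is at most $2^{p+1}8^{(p+1)DM}\le e^{(\nu-1)n^2}$, for some $\nu$ depending only on $p$. Let $\eta:=\eta(\alpha,\beta,\nu)$ be as in Lemma~\ref{lem:small}.

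Fix such a pair. By Step 2 there are $i\in I$ and a subspace of $\R^M$ of dimension $(p+2)n$, both deterministic, on which $|\Lambda_i'x|_2\ge|x|_2/(p+1)$. Within this subspace, impose the $(p+1)n$ linear equations
$$G_*\Lambda_i'x=0,\qquad G_l\Lambda_l'x=0\quad(l\ne i).$$
The solutions form a space of dimension at least $n$. Choose $R$ with $n$ columns in that space such that $\Lambda_i'R$ has orthonormal columns. Then $\|R\|_2\le p+1$. By Gram--Schmidt orthogonalization, $R$ can be taken to be a Borel function of $G_*$ and $(G_l')_{l\ne i}$, and so independent of $G_i'$. Consequently,
$$\mathcal G\Lambda'R=\iota_i\Gamma,\qquad\Gamma:=G_i'\Lambda_i'R,$$
where $\Gamma$ is an $n\times n$ Gaussian matrix, with $\|\Gamma\|_2\le\beta$ on $\mathcal E$. We apply Lemma~\ref{lem:small}(i) and a union bound. On $\mathcal E$ and outside an event of probability at most $e^{-n^2}$, all these matrices satisfy $s_{n-r+1}(\Gamma)\ge\eta$. The first inequality in \eqref{eq:near2} follows from $\hs{\mathcal G(\Lambda-\Lambda')R}\le b\cdot4dc\sqrt n\cdot(p+1)$.

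\step{4}{Statement (ii) holds.}
Choose $c$ with $4(p+1)bdc\le\eta\sqrt\alpha$. For $n$ large, fix a realization as in Step 3. Let $L$ be a continuous family such that
\begin{equation}\label{eq:toogood}
\frac1D\sum_{j=1}^D\|(A_\xi-L_\xi)e_j\|_\cY\le c\,n^{1/q-1/2}\qquad\forall\xi\in\Delta.
\end{equation}
We show that its rank exceeds $(p+1-\theta)n$ somewhere. Let $Q_\xi$ be the Euclidean projection onto the orthogonal complement of the range of $L_\xi$, and let
$$O_i:=\{\xi\in\Delta\;:\;\hs{Q_\xi\iota_i}^2<2\alpha n\}.$$
For each $y$, the function $\xi\mapsto|Q_\xi y|_2=\inf_x|y-L_\xi x|_2$ is upper semicontinuous. Hence the $O_i$ are open.

Fix $\xi$, and choose $I$ with $w_I(\xi)=1$. Lift each column of $(A_\xi-L_\xi)E_I$ to an element of $\cZ$ of least $\ell_q$ norm. This gives a matrix $S$ with $\mathcal GS=(A_\xi-L_\xi)E_I$. By \eqref{eq:toogood} and H\"older's inequality,
$$|S|_1\le\big((p+1)D\big)^{1-1/q}\cdot2Dc\,n^{1/q-1/2}.$$
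As $n\le(p+1)D$, this implies \eqref{eq:Sbound}. Therefore $L_\xi E_I=\mathcal G\Lambda$ for some $\Lambda\in\mathcal B_I$. Take $i,R,\Gamma$ as in \eqref{eq:near2}. Since $Q_\xi\mathcal G\Lambda=0$, we get $\hs{Q_\xi\iota_i\Gamma}\le\eta\sqrt{\alpha n}$. Expanding in the left singular vectors of $\Gamma$,
$$\hs{Q_\xi\iota_i}^2\le(r-1)+\eta^{-2}\hs{Q_\xi\iota_i\Gamma}^2<2\alpha n .$$
Thus $\xi\in O_i$, and $\xi_i>0$ because $i\in I$.

By Lemma~\ref{lem:kkm}, some $\xi$ belongs to all the $O_i$. At this point,
$$(p+1)n-\rank(L_\xi)=\hs{Q_\xi}^2=\sum_{i=0}^p\hs{Q_\xi\iota_i}^2<2(p+1)\alpha n=\theta n,$$
as required.
\end{proof}

Note that $q$ may be arbitrarily close to $2$ in Theorem~\ref{thm:many}. Uniform convexity and smoothness of the spaces therefore do not lower the threshold. We can now prove the estimates announced in the Introduction.

\begin{corollary}[Rank threshold]\label{cor:threshold}
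Let $p\ge1$ and $\theta\in(0,1)$. If $m\ge(p+1)n$, then $\loss(p,n,m;\cX,\cY)\le1$ for all Banach spaces. Moreover, there are $c>0$ and $n_0$, depending only on $p$ and $\theta$, such that for $n\ge n_0$ and $n\le m\le(p+1-\theta)n$,
$$c\sqrt n\le\sup_{\cX,\cY}\loss(p,n,m;\cX,\cY)\le3\sqrt{(p+1)n}.$$
If $p=1$, then in the same range, and for all $q\in[1,\infty]$,
$$c\,n^{|1/q-1/2|}\le\loss(1,n,m;L^q(0,1),L^q(0,1))\le3\sqrt2\,n^{|1/q-1/2|}.$$
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The first lower bound is Theorem~\ref{thm:many} with $q=1$. For the second, step functions and local averages give operators $u:\ell_q^{2n}\to L^q(0,1)$ and $v:L^q(0,1)\to\ell_q^{2n}$ of norm one with $vu=\Id$. If $A$ is the family of Theorem~\ref{thm:one}, then $uA_\xi v$ has the same approximation numbers as $A_\xi$, and $\|uA_\xi v-L_\xi\|\ge\|A_\xi-vL_\xi u\|$.
\end{proof}

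\subsection{Random variables}

Theorem~\ref{thm:upper} already covers random variables. The lower bounds carry over because they were proved for the average error over the columns.

\begin{theorem}\label{thm:rv}
Let $p\ge1$ and $\theta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $p$ and $\theta$, with the following property. For all $n\ge n_0$ and $q\in[1,2)$ there are a finite-dimensional quotient $\cY$ of a subspace of $\ell_q$, a finite probability space, and a Lipschitz family $X_\xi\in L^2_\cY$, $\xi\in\Xi$, with $\sigma_{n+1}(X_\xi)\le1$ for all $\xi$, such that
$$\max_{\xi\in\Xi}\big(\mathbb{E}\|X_\xi-Z_\xi\|_\cY^2\big)^{1/2}\ge c\,n^{1/q-1/2}$$
for every continuous family $Z_\xi\in L^2_\cY$ of rank at most $(p+1-\theta)n$. If $p=1$, one can take $\cY=\ell_q^{2n}$, or replace $\cY$ with $L^q(0,1)$.
\end{theorem}

\begin{proof}
Take $A$ from Theorem~\ref{thm:many} and set $X_\xi:=A_\xi e_j$, where $j$ is uniform on $\{1,\dots,D\}$. On this probability space, the random variables of rank at most $m$ are exactly those of the form $Le_j$ with $\rank(L)\le m$. The mean square error lies between the average column error and the operator norm of $A_\xi-L$. Both inequalities thus follow from Theorem~\ref{thm:many}. For $p=1$, use Theorem~\ref{thm:one} and \eqref{eq:columns}, and pass to $L^q(0,1)$ with the operators $u,v$ of the previous proof.
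\end{proof}

Together with Theorem~\ref{thm:upper}, this proves the analogue of \eqref{eq:intro1} for random variables, and that of \eqref{eq:intro2} for $q<2$.

\begin{remark}
The lower bound applies even if only the \emph{basis} is required to be continuous. Let $V_\xi:\R^m\to\cY$ be continuous, and suppose that at each $\xi$ some random coefficient vector $U$ gives $\|X_\xi-V_\xi U\|<c\,n^{1/q-1/2}$. This condition is convex in $U$ and open in $\xi$. A partition of unity then yields continuous coefficients with the same bound, and so $m>(p+1-\theta)n$.
\end{remark}

\section{Implications for deep learning surrogates}\label{sec:nn}

We adopt the setting of \cite[Section 4]{Franco}, with general norms. Fix a continuous nonpolynomial activation function. A \emph{surrogate with $k$ modes} is a map $\xi\mapsto\mathbf V(\xi)\mathbf U(\xi)^\top$, where $\mathbf V$ and $\mathbf U$ are feedforward networks, of any width and depth, whose outputs are matrices with $k$ columns.

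\begin{corollary}\label{cor:nn}
Let $\xi\mapsto\mathbf A_\xi$ be a continuous family of matrices over $\Xi$, regarded as operators between finite-dimensional normed spaces $\cX$ and $\cY$. Let $n\ge1$ and $\varepsilon>0$.
\begin{itemize}
\item[i)] Some surrogate with $(p+1)n$ modes has error at most $\sigma_{n+1}(\mathbf A_\xi)+\varepsilon$ at every $\xi$.
\item[ii)] Some surrogate with $2n+p$ modes has error at most $3\sqrt2\,\gamma_n(\cY)\,\sigma_{n+1}(\mathbf A_\xi)+\varepsilon$ at every $\xi$.
\item[iii)] For the families in Theorem~\ref{thm:one} (where $p=1$) and in Theorem~\ref{thm:many}, every surrogate with at most $(p+1-\theta)n$ modes has worst-case error at least $c\,n^{|1/q-1/2|}\max_\xi\sigma_{n+1}(\mathbf A_\xi)$.
\end{itemize}
\end{corollary}

\begin{proof}
Networks are dense in the continuous functions on $\Xi$ \cite{LLPS}. For (i) and (ii), approximate the continuous factors of Theorem~\ref{thm:upper} uniformly, taking $m=2n$ in the second case. For (iii), a surrogate with $k$ modes is a continuous family of rank at most $k$.
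\end{proof}

\begin{remark}
The barrier in (iii) does not depend on the architecture, the data or the training, and average errors need not reveal it. In Step 1 of the proof of Theorem~\ref{thm:upper}, replace the partition of unity with continuous cutoffs that have disjoint supports and sum to one outside a set of small Lebesgue measure. The result has continuous factors of size $n$. Its error is at most $\sigma_{n+1}(A_\xi)+\varepsilon$ outside that set, and at most $\|A_\xi\|+\varepsilon$ on it. So $n$ modes are nearly optimal on average, even when they are far from optimal in the worst case.
\end{remark}

\section{Conclusions}\label{sec:concl}

In Hilbert spaces, a spectral gap at the truncation index guarantees continuous optimal approximants. In Banach spaces no fixed gap ratio does, and the safe rank is governed by the number of parameters. Rank $(p+1)n$ always competes with the best rank-$n$ error. Any smaller multiple of $n$ can lose a factor of order $\sqrt n$, and for fixed $p$ it never loses more. For one-parameter families of operators on $L^q(0,1)$, $q\neq2$, the threshold is asymptotically $2n$ and the loss below it has order $n^{|1/q-1/2|}$.

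Three questions are left open. For $p\ge2$, our examples use randomly constructed norms, and we do not know whether $L^q$ itself requires the factor $p+1$; our results place its threshold, for $q\ne2$, asymptotically between $2n$ and $(p+1)n$. For random variables in $L^q$ with $q>2$, we have proved only the upper bounds. Finally, we have not determined the loss in the transition window $m=(p+1)n-o(n)$.

\appendix
\section{Proofs of Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $k:=\dim E\ge1$. By rescaling, it suffices to bound $\|B\|\|J\|$.

The identity of $E$ has $2$-summing norm $\sqrt k$. It extends to an operator $\cY\to E$ with the same $2$-summing norm, and this extension factors through a Hilbert space with product of norms at most $\sqrt k$ \cite[Chapter 1]{PisierF}. Passing to the orthogonal complement of the kernel of the second factor, we may take this space to be $\ell_2^k$. This settles the general case, including $q=1$ and $q=\infty$.

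Let $\cY=L^q(\mu)$ with $1<q<\infty$, and let $q'$ be the conjugate exponent. By Lewis' theorem \cite{Lewis}, $E$ has a basis $f_1,\dots,f_k$ such that
$$\int_{\{F>0\}}F^{q-2}f_if_j\,d\mu=\delta_{ij},\qquad F:=\Big(\sum_if_i^2\Big)^{1/2}.$$
Set $Bx:=\sum_ix_if_i$ and $(Jy)_i:=\int_{\{F>0\}}F^{q-2}f_i\,y\,d\mu$, so that $JB=\Id$. The measure $\tilde\mu:=F^q\mu$ has mass $k$. For $|x|_2=1$, the function $h:=Bx/F$ satisfies $|h|\le1$ and $\|h\|_{L^2(\tilde\mu)}=1$. Hence $\|h\|_{L^t(\tilde\mu)}\le k^{(1/t-1/2)_+}$ for all $t\ge1$. Since
$$\|Bx\|_\cY=\|h\|_{L^q(\tilde\mu)},\qquad|\langle Jy,x\rangle|\le\|y\|_\cY\|h\|_{L^{q'}(\tilde\mu)},$$
we conclude that $\|B\|\|J\|\le k^{|1/q-1/2|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
(i) Let $0<\eta\le1$. By \cite{Sz82}, the orthogonal projections of rank $r$ on $\R^n$ have an $\eta$-net in the spectral norm with at most $(C/\eta)^{r(n-r)}$ elements, where $C\ge1$ is absolute. If $\|W\|_2\le b$ and $s_{n-r+1}(W)<\eta$, then some projection $\Pi$ in the net satisfies $\|W\Pi\|_2\le(1+b)\eta$. Writing $\Pi=UU^\top$, where $U$ has $r$ orthonormal columns, we get $\hs{WU}\le(1+b)\eta\sqrt r$.

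For fixed $U$, the matrix $WU$ has a density on $\R^{nr}$ bounded by $(n/2\pi)^{nr/2}$. The Euclidean unit ball of $\R^{nr}$ has volume at most $(2\pi e/(nr))^{nr/2}$. So the last inequality has probability at most $(\sqrt e(1+b)\eta)^{nr}$. Summing over the net, the probability in (i) is at most
$$\big(C\sqrt e(1+b)\big)^{nr}\eta^{r^2}\le\big(C\sqrt e(1+b)\,\eta^{\alpha^2}\big)^{n^2},$$
which is at most $e^{-\nu n^2}$ for small $\eta$.

(ii) Write $W_{ij}$, $i,j\in\{0,1\}$, for the blocks of $W$. Let $\eta_0$ be given by (i) for the bound $b$, and $\eta_1$ for the bound $b_1:=b+b^2/\eta_0$. Let $\widetilde W_{00}$ be obtained from $W_{00}$ by raising the singular values below $\eta_0$ to $\eta_0$, and set
$$\Sigma:=W_{11}-W_{10}\widetilde W_{00}^{-1}W_{01}.$$
For fixed $\Gamma_0$, this is a deterministic shift of $\Gamma_1$, and $\|\Sigma\|_2\le b_1$ whenever $\|W\|_2\le b$. Let $\widetilde\Sigma$ be obtained from $\Sigma$ by raising the singular values below $\eta_1$ to $\eta_1$.

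Apply (i) twice, the second time conditionally on $\Gamma_0$. Outside an event of probability at most $2e^{-\nu n^2}$, the bound $\|W\|_2\le b$ implies that both modifications have rank at most $r-1$. In that case, $W$ differs by a matrix of rank at most $2r-2$ from
$$\widetilde W:=\begin{bmatrix}\Id&0\\W_{10}\widetilde W_{00}^{-1}&\Id\end{bmatrix}
\begin{bmatrix}\widetilde W_{00}&0\\0&\widetilde\Sigma\end{bmatrix}
\begin{bmatrix}\Id&\widetilde W_{00}^{-1}W_{01}\\0&\Id\end{bmatrix}.$$
The least singular value of $\widetilde W$ is at least $\eta:=(1+b/\eta_0)^{-2}\min\{\eta_0,\eta_1\}$. Hence $s_{2n-2r+2}(W)\ge\eta$. As $\eta\le\eta_0$, this value also serves in (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Assign to $x\in\mathcal S$ the integer vector $z$ obtained by rounding the entries of $kx/t$ toward zero. Then $|z|_1\le k$, so at most $2^k\binom{2k}k\le8^k$ vectors occur. Keep one point of $\mathcal S$ for each of them. Two points with the same $z$ differ by at most $2t/k$ in every coordinate.
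\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kkm}]
Let $g_i(\xi):=\xi_i\min\{1,\dist(\xi,\Delta\setminus O_i)\}$. By assumption, $\sum_ig_i>0$. Thus $(g_0,\dots,g_p)/\sum_ig_i$ is a continuous self-map of $\Delta$ that sends each face into itself. Such a map is onto, since on the boundary it is homotopic to the identity. Any preimage of the barycenter lies in all the $O_i$.
\end{proof}

\end{document}
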